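# Total Variation Error of the Continuous-time Model for DNN-based PDE Solvers: A Sharp Infinite-horizon Estimate

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic differential equations (SDEs) are used to explain how stochastic gradient descent (SGD) trains neural PDE solvers. The existing weak-error theorem for these solvers covers smooth observables on a bounded time interval. It assumes a moment bound and leaves a remainder that does not vanish with the step size. We compare the same two processes in total variation, on a horizon that may be infinite. For noisy regularized SGD with slowly varying step sizes $\eta_k$, the law of the whole trajectory, recorded about once per unit of time, is within $C(\sum_k\eta_k^2)^{1/2}$ of that of the SDE. No convexity, global Lipschitz or moment assumption is needed, and the critical points may be arbitrarily degenerate. For skewed gradient noise and a sufficiently short recording interval, we prove a matching lower bound. In that case the Robbins–Monro condition $\sum_k\eta_k^2<\infty$ is the exact threshold between equivalence and singularity of the two laws. On bounded intervals we obtain weak order one, with no remainder, for bounded locally Lipschitz observables. The estimates extend to plain SGD where its gradient covariance is nondegenerate, because sampling the collocation points already smooths the law.

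## 1 Introduction

A physics-informed neural network (PINN) solves a differential equation by minimizing its squared residual at randomly drawn points (Raissi et al., 2019). The loss is nonconvex and its gradient is not globally Lipschitz. To study training, one often replaces the SGD iterates $\theta_k$ by the solution $\Theta_t$ of an SDE with the same drift and noise covariance.

Anonymous (n.d.), called the source paper below, studies this replacement for a noisy regularized SGD with constant step size $\eta$. Its Theorem 1 states that

$$
|\mathbb E h(\theta_k)-\mathbb E h(\Theta_{k\eta})|\le C(R,T)\eta+2\|h\|_\infty\left(\frac{e^{cT}V(\theta_0)}{\inf_{|y|\ge R}V(y)}+\frac{C_{p,T}}{R^{2p}}\right),\qquad k\eta\le T. \tag{1}
$$

Here $h$ is bounded and six times differentiable, $V$ is a Lyapunov function, and $C_{p,T}$ is an assumed moment bound for the iterates. Many questions about training lie outside (1). Whether the iterates converge, which minimizer they select, and whether they stall at a degenerate saddle are discontinuous questions about an infinite trajectory.

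This paper gives an estimate that covers such questions and determines its order.

### 1.1 Related Works

**Continuous-time models of SGD.** Li et al. (2017; 2019) and Feng et al. (2018) proved weak orders one and two for smooth observables on bounded intervals. Fontaine et al. (2021) and Perko (2025) allow varying step sizes. Gess et al. (2024) introduced a representation of the SDE with smooth coefficients, which we use. The uniform-in-time estimates of Feng et al. (2020) and Li & Wang (2022) require strong convexity on the region visited. Raginsky et al. (2017) and Cheng et al. (2020) treat nonconvex losses, in scalings where the diffusion coefficient does not vanish with the step size.

**Comparison in total variation.** The closest work is by Konakov et al. (2014). They observe a Markov chain on a sparse grid and show that its law approaches that of a diffusion in $L^1$. The use of sparse observations is theirs. Konakov et al. (2023) prove related local limit theorems for Robbins–Monro procedures around an attracting root. Both papers use innovations with smooth densities. Here the diffusion is small, the horizon may be infinite, no attracting root is assumed, and the noise of one step may be singular.

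Integration by parts along perturbations of the noise goes back to Bismut (1981). Bally & Caramellino (2016) and Bally & Rey (2016) developed such methods for sums and Markov chains. The use of Hellinger products to decide equivalence is due to Kakutani (1948), and to Kabanov et al. (1977) for dependent sequences.

### 1.2 Our Contribution

(i) **A sharp estimate on every horizon.** We bound the total variation error by $C(\sum_k\eta_k^2)^{1/2}$, with $C$ independent of the horizon, and prove a matching lower bound (Theorem 1).

(ii) **Order one under weaker hypotheses.** We remove the remainder and the moment assumption from (1), and replace six derivatives of $h$ by a local Lipschitz condition (Corollary 1). For two-layer tanh networks, constant-coefficient operators and almost every initial point, regularization and injected noise can be removed too (Proposition 4).

(iii) **A dichotomy for infinite trajectories.** Square-summable steps make the almost-sure properties of bounded recorded trajectories the same for noisy SGD and the SDE. For skewed noise, this condition cannot be weakened (Theorem 2).

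**Organization of the paper.** Section 2 fixes the setting and Section 3 states the results. Section 4 gives examples, and Section 5 discusses limitations. The proofs are in the appendices.

## 2 Preliminaries

### 2.1 Problem setup and background

Consider $\mathcal Lu=f$ on a bounded open set $U\subset\mathbb R^d$, and a network $u_\theta$ with $\theta\in\mathbb R^M$. For a random collocation point $x\in U$, put

$$
\ell(\theta,x)=(\mathcal Lu_\theta(x)-f(x))^2,\qquad L(\theta)=\mathbb E\,\ell(\theta,x),\qquad L_\delta(\theta)=L(\theta)+\delta|\theta|^{2s}.
$$

Here $\delta\ge0$ and $s\ge1$ is an integer. Let $\xi=(x_1,\dots,x_n,g)$ consist of $n$ independent collocation points and an independent $g\sim N(0,I)$. For $\varepsilon\ge0$, define

$$
b=-\nabla L_\delta,\qquad \gamma(\theta,\xi)=\nabla L(\theta)-\frac1n\sum_{i=1}^n\nabla_\theta\ell(\theta,x_i)+\sqrt\varepsilon\,g .
$$

With deterministic steps $\eta_k>0$, a deterministic initial point $\theta_0$, and independent copies $\xi_k$ of $\xi$, the algorithm is

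$$
\theta_{k+1}=\theta_k+\eta_kb(\theta_k)+\eta_k\gamma(\theta_k,\xi_k). \tag{2}
$$

The source paper takes constant steps, $\delta,\varepsilon>0$ and $s\ge10$. Plain SGD is the case $\delta=\varepsilon=0$.

### 2.2 The continuous model

Let $t_k=\sum_{i<k}\eta_i$, and let $\eta(t)=\eta_k$ on $[t_k,t_{k+1})$. Write $\Sigma_\varepsilon=\mathbb E\gamma\gamma^\top=\Sigma+\varepsilon I$. The model is

$$
d\Theta_t=b(\Theta_t)\,dt+\sqrt{\eta(t)}\,\Sigma_\varepsilon(\Theta_t)^{1/2}\,dW_t,\qquad \Theta_0=\theta_0. \tag{3}
$$

For constant steps this is equation (10) of the source paper. If the solution explodes, we send it to an absorbing point $\infty$ and set $h(\infty)=0$ for every observable $h$.

**Remark 1 (Scaling of the injected noise).** Equation (9) of the source paper prints the injected term as $\sqrt\varepsilon g_k$. Its variance matches the SDE only if it is read as $\eta\sqrt\varepsilon g_k$, as in (2).

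**Remark 2 (The moment assumption).** For two-layer tanh networks with $\delta,\varepsilon>0$ and $s\ge10$, the moment bound assumed in (1) is false under either reading. The argument is that of Hutzenthaler et al. (2011). We have $|\nabla_\theta\ell|\le C(1+|\theta|^6)$. Thus, for small $\eta$, the conditions $|\theta_k|\ge1/\eta$ and $|g_k|\le1$ imply $|\theta_{k+1}|\ge|\theta_k|^2$. Also $\mathbb P(|\theta_1|\ge1/\eta)\ge e^{-C\eta^{-4}}$. For $N=\lfloor T/\eta\rfloor$, it follows that

$$
\mathbb E|\theta_N|^2\ge e^{-C\eta^{-4}}c^N\eta^{-2^N}\to\infty\qquad(\eta\to0).
$$

### 2.3 Assumptions and notations

The following two assumptions hold throughout.

**Assumption 1 (Local smoothness).** The function $\ell$ is $C^\infty$ in $\theta$. It and each of its $\theta$-derivatives are measurable and bounded on $K\times U$ for every compact $K$.

This holds for networks of any depth with a smooth activation, when $f$ and the coefficients of $\mathcal L$ are bounded. The source paper lists only two derivatives of the activation, but its proof uses four derivatives of the SDE coefficients.

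**Assumption 2 (A source of smoothing).** One of the following holds.

(a) $\varepsilon>0$. The law of $x$ is then arbitrary, so finite training sets are allowed.

(b) $\varepsilon=0$, $U$ is connected, $x$ is uniform on $U$, and $\ell\in C^\infty(\mathbb R^M\times U)$.

Let $\mathcal O=\{\theta:\Sigma_\varepsilon(\theta)\text{ is positive definite}\}$. This set is open, and equals $\mathbb R^M$ in case (a). The noise is *skewed* at $\theta$ if $\mathbb E\gamma(\theta,\xi)^{\otimes3}\ne0$.

We write $\mu F=\int F\,d\mu$ and

$$
d_{\rm TV}(\mu,\nu)=\sup_A|\mu(A)-\nu(A)|,\qquad H(\mu,\nu)^2=\tfrac12\int(\sqrt{d\mu}-\sqrt{d\nu})^2 .
$$

Then $H^2\le d_{\rm TV}\le\sqrt2H$. The Cauchy–Schwarz inequality gives

$$
|\mu F-\nu F|\le2H(\mu,\nu)\,(\mu F^2+\nu F^2)^{1/2}. \tag{4}
$$

The $L^p$ norm of a random variable is $\|\cdot\|_p$. Constants $c,C>0$ may depend on the problem data and on the quantities $K,\tau,\Lambda$ below. They do not otherwise depend on the step sizes or on the number of steps.

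## 3 Error estimates for the noisy regularized SGD

One SGD step need not be close to Gaussian. We therefore compare the processes after blocks of steps.

**Definition 1 (Blocks and checkpoints).** Fix $\tau>0$ and $\Lambda\ge1$. A block of consecutive steps is *admissible* if its step sizes sum to at most $\tau$ and the largest is at most $\Lambda$ times the smallest. *Checkpoints* are a finite or infinite sequence $0=k_0<k_1<\cdots$ that cuts the steps into admissible blocks. We set

$$
q_j=k_{j+1}-k_j,\qquad \Xi=\sum_j\frac1{q_j}.
$$

Let $P$ and $Q$ be the laws of $(\theta_{k_j})_j$ and $(\Theta_{t_{k_j}})_j$. Let $P^K$ and $Q^K$ be the laws of these sequences frozen at their first value outside $K$.

A block of duration $\Delta_j=t_{k_{j+1}}-t_{k_j}$ satisfies

$$
\frac{\Delta_j^2}{q_j}\le\sum_{k_j\le k<k_{j+1}}\eta_k^2\le\frac{\Lambda\Delta_j^2}{q_j}. \tag{5}
$$

Hence $\sum_k\eta_k^2\le\Lambda\tau^2\Xi$. **If all durations lie in $[\tau/3,\tau]$, then $\Xi$ is comparable to $\sum_k\eta_k^2$.**

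The main estimate concerns a single block. Nondegeneracy is required only at its starting point.

**Proposition 1 (One block).** *Let $K\subset\mathcal O$ be compact. Let $\mu_y,\nu_y$ be the laws of (2) and (3) at the end of an admissible block of $q$ steps started at $y\in K$.*

*(i) We have $H(\mu_y,\nu_y)^2\le C/q$.*

*(ii) Suppose the noise is skewed on $K$. There is $\tau_0=\tau_0(K,\Lambda)>0$ such that, if $\tau\le\tau_0$, some jointly measurable function $F_y(\cdot)$ satisfies*

$$
cq^{-1/2}\le\mu_yF_y-\nu_yF_y\le Cq^{-1/2},\qquad \mu_yF_y^4+\nu_yF_y^4\le C .
$$

*In particular, $H(\mu_y,\nu_y)^2\ge c/q$.*

Squared Hellinger errors add from block to block, however unstable the dynamics are. This is why no factor $e^{CT}$ appears in the next statement.

**Proposition 2 (Stopped trajectories).** *For compact $K\subset\mathcal O$, we have $H(P^K,Q^K)^2\le C\Xi$, uniformly in $\theta_0$.*

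*Suppose also that the hypotheses of Proposition 1(ii) hold, that there are $J<\infty$ blocks, that $\Xi\le2$, and that $\mathbb P(\theta_{k_0},\dots,\theta_{k_{J-1}}\in K)\ge1/2$. Then $d_{\rm TV}(P^K,Q^K)\ge c\sqrt\Xi$.*

To remove the stopping, say that a compact set $K$ *traps* $\theta_0\in K$ if $\min_{\partial K}L_\delta-L_\delta(\theta_0)>0$. Constants in statements that use trapping may also depend on a lower bound for this gap.

**Proposition 3 (Exit probabilities).** *If $K$ traps $\theta_0$, each of (2) and (3) leaves $K$ during the first $N\le\infty$ steps with probability at most $C\sum_{k<N}\eta_k^2$.*

These three propositions give the main result.

**Theorem 1 (Sharp error on every horizon).** *Suppose a compact set $K\subset\mathcal O$ traps $\theta_0$. If $\delta,\varepsilon>0$, this holds for every $\theta_0$, with $K$ a large ball. For every finite or infinite sequence of checkpoints,*

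$$
d_{\rm TV}(P,Q)\le\sqrt2\,H(P,Q)\le C\sqrt\Xi .
$$

*If the noise is skewed on $K$ and $\tau\le\tau_0$, then also*

$$
d_{\rm TV}(P,Q)\ge c\min\{1,\sqrt\Xi\}.
$$

*When all block durations lie in $[\tau/3,\tau]$, both bounds hold with $\sum_k\eta_k^2$ in place of $\Xi$.*

By (4), a Hellinger bound controls the weak error relative to the fluctuation of the observable. This gives the following replacement for (1), which needs no trapping set.

**Corollary 1 (Order one without a remainder).** *Let $\theta_0\in\mathcal O$, $T>0$ and $\eta_k\equiv\eta$. There are a ball $B$ and a constant $C$, depending on $\theta_0$ and $T$, such that for every bounded measurable $h$, every $\alpha\in[0,1]$ and $1\le k\le T/\eta$,*

$$
|\mathbb Eh(\theta_k)-\mathbb Eh(\Theta_{k\eta})|\le C\big(\|h\|_\infty+[h]_{\alpha,B}\big)\,\eta^\alpha k^{(\alpha-1)/2}.
$$

*Here $[h]_{\alpha,B}$ is the $\alpha$-Hölder seminorm on $B$. In particular, the error is $O(\eta)$, uniformly in $k\le T/\eta$, for every bounded locally Lipschitz $h$.*

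**Corollary 2 (All iterates).** *Let $\delta,\varepsilon>0$ and $\eta_k\le1$. Suppose $\eta_i\le\Lambda\eta_k$ whenever $|t_i-t_k|\le3$. For every bounded measurable $h$ and every $k$ with $t_k\ge1$,*

$$
|\mathbb Eh(\theta_k)-\mathbb Eh(\Theta_{t_k})|\le C\|h\|_\infty\Big(\sum_{i<k}\eta_i^2\Big)^{1/2}.
$$

For constant steps the bound is $C\|h\|_\infty\sqrt{\eta T}$ at time $T$, with $C$ independent of $T$. Consider also the schedule

$$
\eta_k=\eta(1+\eta k)^{-\beta},\qquad 0<\beta\le1,\quad 0<\eta\le 1. \tag{6}
$$

It satisfies $\log(\eta_k/\eta_{k+1})\le\eta_k$, so one may take $\Lambda=e^3$. If $\beta>1/2$, the total variation error is $O(\sqrt\eta)$ uniformly over all times $t_k\ge1$.

### 3.1 Almost-sure behavior and the Robbins–Monro condition

The step-size condition of Robbins & Monro (1951) also decides whether the SDE has the correct null sets.

**Theorem 2 (Dichotomy).** *Take infinitely many checkpoints, with block durations in $[\tau/3,\tau]$.*

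*(i) If $\varepsilon>0$ and $\sum_k\eta_k^2<\infty$, the restrictions of $P$ and $Q$ to the set of bounded sequences are mutually absolutely continuous. If also $\delta>0$, this set has positive probability.*

*(ii) Suppose the noise is skewed on a compact set $K\subset\mathcal O$, and $\tau\le\tau_0(K,\Lambda)$. If $\sum_k\eta_k^2=\infty$, the restrictions of $P$ and $Q$ to the sequences that eventually stay in $K$ are mutually singular.*

Part (i) does not require a small initial step. For example, let $A$ be any Borel set of critical points, however degenerate. The SGD checkpoints converge to a point of $A$ with positive probability if and only if the SDE checkpoints do. When $\delta>0$, Theorem 1 shows that the two probabilities differ by at most $C(\sum_k\eta_k^2)^{1/2}$.

## 4 Examples: plain SGD and the sharp threshold

### 4.1 Two-layer networks without injected noise

**Proposition 4.** *Let $\mathcal L$ be a second-order elliptic operator with constant coefficients and zeroth-order coefficient $c_0\ne0$. Let $f$ be bounded and smooth, let $x$ be uniform on a connected $U$, and let*

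$$
u_\theta(x)=a_0+\sum_{k=1}^ma_k\tanh(w_k\cdot x+\beta_k).
$$

*For Lebesgue-almost every $\theta$, the matrix $\Sigma(\theta)$ is positive definite and the noise is skewed. The same holds for $c_0=0$ after deleting $a_0$, on which $\ell$ then does not depend.*

Corollary 1 therefore applies to plain SGD for the Poisson and Helmholtz equations, at every width and from almost every initial point. Proposition 2 with one block shows that the rate $k^{-1/2}$ for bounded observables is optimal there when $k\eta\le\tau_0$.

### 4.2 A problem on which both alternatives occur

Take $-u''=x^2$ on $(0,1)$ with uniform sampling, $u_\theta=\theta x(1-x)/2$, $\delta=0$ and $\varepsilon>0$. Then $\ell=(\theta-x^2)^2$. The noise is skewed everywhere, since $x^2$ has third central moment $16/945$. Large intervals trap $\theta_0$, so both bounds of Theorem 1 apply.

Use the schedule (6), with $\tau$ small and $\eta\le\tau/3$. The SDE is Gaussian, its mean tends to $1/3$, and its variance decays at least polynomially. Its checkpoints therefore converge almost surely, by the Borel–Cantelli lemma. For SGD,

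$$
\mathbb E[(\theta_{k+1}-\tfrac13)^2\mid\theta_k]\le(\theta_k-\tfrac13)^2+C\eta_k^2 ,
$$

so the iterates are almost surely bounded when $\beta>1/2$. By Theorem 2, $P$ and $Q$ are equivalent for $\beta>1/2$ and mutually singular for $\beta\le1/2$.

## 5 Conclusion and Discussion

The error of the SDE model, measured over all events of the recorded trajectory, is governed by $\sum_k\eta_k^2$. This removes the remainder, the moment assumption, the smoothness of observables and the bounded horizon from (1). It also allows almost-sure statements about bounded trajectories to be transferred from the SDE to the algorithm.

**Limitations.** The constants depend on the dimension and on the nondegeneracy of the noise, and may be large for wide networks. Without injected noise, the infinite-horizon theorem excludes regions where $\Sigma$ degenerates, such as neighborhoods of zero-loss minimizers. The lower bounds require skewness and short blocks. They concern the recorded trajectory, and a single late iterate may be approximated better. For constant steps, the upper bound is informative only for $k\ll\eta^{-2}$.

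## References

Anonymous. Modeling training dynamics and error estimates of DNN-based PDE solvers: A continuous-time framework. Manuscript under double-blind review, n.d.

V. Bally and L. Caramellino. Asymptotic development for the CLT in total variation distance. *Bernoulli*, 22, 2016.

V. Bally and C. Rey. Approximation of Markov semigroups in total variation distance. *Electron. J. Probab.*, 21, 2016.

J.-M. Bismut. Martingales, the Malliavin calculus and hypoellipticity under general Hörmander's conditions. *Z. Wahrsch. Verw. Gebiete*, 56, 1981.

X. Cheng, D. Yin, P. Bartlett, and M. Jordan. Stochastic gradient and Langevin processes. *ICML*, 2020. arXiv:1907.03215.

Y. Feng, L. Li, and J.-G. Liu. Semi-groups of stochastic gradient descent and online principal component analysis: properties and diffusion approximations. *Commun. Math. Sci.*, 2018. arXiv:1712.06509.

Y. Feng, T. Gao, L. Li, J.-G. Liu, and Y. Lu. Uniform-in-time weak error analysis for stochastic gradient descent algorithms via diffusion approximation. *Commun. Math. Sci.*, 2020. arXiv:1902.00635.

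X. Fontaine, V. De Bortoli, and A. Durmus. Convergence rates and approximation results for SGD and its continuous-time counterpart. *COLT*, 2021. arXiv:2004.04193.

B. Gess, S. Kassing, and V. Konarovskyi. Stochastic modified flows, mean-field limits and dynamics of stochastic gradient descent. *JMLR*, 2024. arXiv:2302.07125.

M. Hutzenthaler, A. Jentzen, and P. Kloeden. Strong and weak divergence in finite time of Euler's method for stochastic differential equations with non-globally Lipschitz continuous coefficients. *Proc. R. Soc. A*, 467, 2011.

Yu. Kabanov, R. Liptser, and A. Shiryaev. On the question of absolute continuity and singularity of probability measures. *Math. USSR Sbornik*, 33, 1977.

S. Kakutani. On equivalence of infinite product measures. *Ann. of Math.*, 49, 1948.

V. Konakov, E. Mammen, and J. Woerner. Statistical convergence of Markov experiments to diffusion limits. *Bernoulli*, 20, 2014.

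V. Konakov, E. Mammen, and L. Huang. Local limit theorems and strong approximations for Robbins–Monro procedures. Preprint, 2023.

H. Kunita. *Stochastic Flows and Stochastic Differential Equations*. Cambridge University Press, 1990.

L. Li and Y. Wang. On uniform-in-time diffusion approximation for stochastic gradient descent. arXiv:2207.04922, 2022.

Q. Li, C. Tai, and W. E. Stochastic modified equations and adaptive stochastic gradient algorithms. *ICML*, 2017.

Q. Li, C. Tai, and W. E. Stochastic modified equations and dynamics of stochastic gradient algorithms I: Mathematical foundations. *JMLR*, 20, 2019.

S. Perko. *Modified Equations for Stochastic Optimization*. Dissertation, arXiv:2511.20322, 2025.

M. Raginsky, A. Rakhlin, and M. Telgarsky. Non-convex learning via stochastic gradient Langevin dynamics: a nonasymptotic analysis. *COLT*, 2017.

M. Raissi, P. Perdikaris, and G. Karniadakis. Physics-informed neural networks. *J. Comput. Phys.*, 378, 2019.

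H. Robbins and S. Monro. A stochastic approximation method. *Ann. Math. Statist.*, 22, 1951.

D. Stroock and S. R. S. Varadhan. *Multidimensional Diffusion Processes*. Springer, 1979.

## A Proof of Proposition 1

The appendices use standard martingale inequalities and three classical facts.

- **(F1)** The square root of a $C^2$ positive semidefinite matrix function is locally Lipschitz (Stroock & Varadhan, 1979, §5.2). Thus (3) has a unique solution up to explosion. Its law until it leaves a ball is determined by the drift and covariance on that ball.
- **(F2)** If the coefficients of an SDE are smooth in the state and a parameter, with bounded derivatives, its solution is smooth in the parameter. The derivatives solve the differentiated equations and have all moments (Kunita, 1990, §4.6).
- **(F3)** A diffusion on $\mathbb R^M$ with smooth coefficients and positive definite covariance, killed at explosion, has a strictly positive transition density.

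We show that $\mu_y$ and $\nu_y$ are both within Hellinger distance $Cq^{-1/2}$ of one Gaussian law.

### A.1 Localization and linearization

Number the steps of the block $0,\dots,q-1$, and put

$$
\eta=\max_i\eta_i,\qquad\lambda_i=\eta_i/\eta\in[\Lambda^{-1},1],\qquad\Delta=t_q,\qquad\rho=\eta\sqrt q .
$$

Admissibility gives

$$
q\eta\le\Lambda\tau,\qquad\eta\le\rho\le\Lambda\Delta q^{-1/2},\qquad\int_0^\Delta\eta(t)\,dt\le\rho^2. \tag{7}
$$

Let $\varphi_t$ solve $\dot\varphi=b(\varphi)$ with $\varphi_0=y$. It exists for all time, because the energy identity gives $|\varphi_t-y|^2\le tL_\delta(y)$. Choose a ball containing the 2-neighborhood of all these paths for $y\in K$ and $t\le\tau$.

Multiply $b$ and the mini-batch part of $\gamma$ by a smooth compactly supported function equal to one on this ball. Until Section A.5 we use these modified coefficients. The drift and all $\theta$-derivatives of $b$ and $\gamma$ are now bounded, and $\gamma$ is still centered.

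Following Gess et al. (2024), define $G(\theta):L^2(\operatorname{Law}\xi)\to\mathbb R^M$ by

$$
G(\theta)\phi=\mathbb E[\gamma(\theta,\xi)\phi(\xi)].
$$

Then $GG^*=\Sigma_\varepsilon$, and $G$ and all its derivatives are bounded in Hilbert–Schmidt norm. By (F1), we may realize the SDE as

$$
d\Theta=b(\Theta)\,dt+\sqrt{\eta(t)}\,G(\Theta)\,dW,
$$

where $W$ is a cylindrical Wiener process on $L^2(\operatorname{Law}\xi)$.

Let $\Phi_t$ solve $\dot\Phi_t=-\Phi_t\nabla b(\varphi_t)$ with $\Phi_\Delta=I$. It and its inverse are bounded. Set

$$
\zeta_i=\lambda_i\Phi_{t_i}\gamma(\varphi_{t_i},\xi_i),\qquad \bar G_t=\Phi_{t_i}G(\varphi_{t_i})\quad(t_i\le t<t_{i+1}),
$$

and define

$$
Y=\frac{\theta_q-\varphi_\Delta}\rho,\qquad Z=\frac1{\sqrt q}\sum_i\zeta_i,\qquad
Y'=\frac{\Theta_\Delta-\varphi_\Delta}\rho,\qquad Z'=\frac1\rho\int_0^\Delta\sqrt{\eta(t)}\,\bar G_t\,dW_t .
$$

The $\zeta_i$ are independent and centered, with uniformly bounded moments of each order. The vector $Z'$ is Gaussian. Both $Z$ and $Z'$ have covariance

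$$
\Gamma=\frac1q\sum_i\lambda_i^2\,\Phi_{t_i}\Sigma_\varepsilon(\varphi_{t_i})\Phi_{t_i}^\top .
$$

Fix a compact neighborhood $K'\subset\mathcal O$ of $K$. The flow from $K$ stays in $K'$ for a fixed positive time. By (7),

$$
\#\{i<q:\varphi_{t_i}\in K'\}\ge cq. \tag{8}
$$

Consequently $cI\le\Gamma\le CI$.

**Lemma 1 (Linearization).** *For every $p<\infty$,*

$$
\Big\|\max_i|\theta_i-\varphi_{t_i}|\Big\|_p+\Big\|\sup_{t\le\Delta}|\Theta_t-\varphi_t|\Big\|_p\le C_p\rho,
\qquad\|Y-Z\|_p+\|Y'-Z'\|_p\le C_p\rho .
$$

*Proof.* By the Burkholder–Davis–Gundy (BDG) inequality, the martingale parts of both processes have maximal $L^p$ norm $O(\rho)$. The Euler defects of $\varphi$ sum to $O(q\eta^2)=O(\rho^2)$. Gronwall's lemma gives the first bound.

Put $e_i=\theta_i-\varphi_{t_i}$ and

$$
A_i=\Phi_{t_{i+1}}^{-1}\Phi_{t_i}=I+\eta_i\nabla b(\varphi_{t_i})+O(\eta^2).
$$

Taylor's formula gives

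$$
e_{i+1}=A_ie_i+\eta_iA_i\gamma(\varphi_{t_i},\xi_i)+r_i+m_i,\qquad|r_i|\le C\eta(\eta+|e_i|^2).
$$

Here $m_i=\eta_i[\gamma(\theta_i,\xi_i)-A_i\gamma(\varphi_{t_i},\xi_i)]$ is a martingale difference with $\|m_i\|_p\le C_p\eta\rho$. Multiply by $\Phi_{t_{i+1}}$ and sum. We obtain

$$
\|e_q-\rho Z\|_p\le C_p\big(q\eta(\eta+\rho^2)+\sqrt q\,\eta\rho\big)\le C_p\rho^2 .
$$

For the SDE, with $e_t=\Theta_t-\varphi_t$,

$$
e_\Delta=\int_0^\Delta\Phi_t\big[b(\Theta_t)-b(\varphi_t)-\nabla b(\varphi_t)e_t\big]dt+\int_0^\Delta\sqrt{\eta(t)}\,\Phi_tG(\Theta_t)\,dW_t .
$$

The first integral is $O(\rho^2)$ in $L^p$. Since $\|\Phi_tG(\Theta_t)-\bar G_t\|_p\le C_p\rho$, the second is $\rho Z'+O(\rho^2)$ in $L^p$. ∎

### A.2 Differentiating the noise

For each process we construct first-order differential operators $D_1,\dots,D_M$ in the noise, and random variables $S_\alpha$, such that

$$
\mathbb E[D_\alpha F]=\mathbb E[FS_\alpha]. \tag{9}
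$$

We apply (9) only to smooth functionals that have all moments together with their derivatives. For a random vector $F$, let $DF$ be the matrix with columns $D_\alpha F$.

**The discrete process.** In case (a), let $\partial$ be the gradient in $g$ and put $\omega=1$.

In case (b), let $\partial$ be the gradient in the first collocation point $x_1$. For $\theta\in K'$ and $|v|=1$, the function $x\mapsto v\cdot\nabla_\theta\ell(\theta,x)$ has positive variance. Since $U$ is connected, its gradient is nonzero somewhere. By compactness in $(\theta,v)$, there is a nonnegative $\omega=\omega(x_1)\in C_c^\infty(U)$ such that

$$
\mathbb E\big[\omega\,|\partial(v\cdot\gamma(\theta,\xi))|^2\big]\ge c\qquad(\theta\in K',\ |v|=1). \tag{10}
$$

In case (a), (10) holds with $c=\varepsilon$.

Let $V_{i\alpha}=\omega\,\partial\zeta_i^\alpha\cdot\partial$ act on the variable $\xi_i$, and define

$$
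D_\alpha=\frac1{\sqrt q}\sum_iV_{i\alpha},\qquad S_\alpha=\frac1{\sqrt q}\sum_is_{i\alpha},\qquad
s_{i\alpha}=\begin{cases}g_i\cdot\partial\zeta_i^\alpha&\text{in case (a)},\\-\operatorname{div}(\omega\,\partial\zeta_i^\alpha)&\text{in case (b)}.\end{cases}
$$

Ordinary integration by parts proves (9). In case (a), $\partial\zeta_i^\alpha$ is constant. In case (b), $\omega$ removes the boundary terms, and derivatives in $x_1$ are evaluated only on its compact support.

The $s_{i\alpha}$ are centered and independent in $i$, so $\|S\|_p\le C_p$. For $r\ge1$, an $r$-fold $D$-derivative of $Z$ or $S$ is $q^{-(r+1)/2}$ times a sum of $q$ bounded terms. It is therefore bounded. In particular,

$$
D_\alpha Z^{\alpha'}=\frac1q\sum_i\omega(\xi_i)\,\partial\zeta_i^\alpha\cdot\partial\zeta_i^{\alpha'} .
$$

Let $\mathsf B=\mathbb E\,DZ$. By (8), (10) and independence,

$$
\mathsf B\ge cI,\qquad\|DZ-\mathsf B\|_p\le C_pq^{-1/2}. \tag{11}
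$$

**The diffusion.** Let $\mathbf e_\alpha$ be the coordinate vectors. Let $D_\alpha$ differentiate along the deterministic shift of $W$ whose time derivative is $\rho^{-1}\sqrt{\eta(t)}\,\bar G_t^*\mathbf e_\alpha$. Such shifts add a smooth drift to the SDE, so (F2) applies. The Cameron–Martin formula gives (9) with $S=Z'$. Moreover, $DZ'=\Gamma$ and $D^2Z'=0$.

**Lemma 2 (Derivatives).** *For every $p<\infty$,*

$$
\|DY-DZ\|_p+\|DY'-\Gamma\|_p\le C_p\rho,\qquad\|D^2Y\|_p+\|D^2Y'\|_p\le C_p .
$$

*Proof.* The vectors $u_i=D_\alpha\theta_i/\rho$ satisfy $u_0=0$ and

$$
u_{i+1}=u_i+\eta_i\big[\nabla b(\theta_i)+\nabla_\theta\gamma(\theta_i,\xi_i)\big]u_i+\frac{\lambda_i}q(V_{i\alpha}\gamma)(\theta_i,\xi_i). \tag{12}
$$

The coefficients are bounded and $q\eta\le C$, so $|u_i|\le C$. Rewrite (12) as

$$
u_{i+1}=A_iu_i+\frac{\lambda_i}qA_i(V_{i\alpha}\gamma)(\varphi_{t_i},\xi_i)+\tilde r_i+\tilde m_i .
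$$

Here $|\tilde r_i|\le Cq^{-1}(\eta+|e_i|)$. The term $\tilde m_i=\eta_i\nabla_\theta\gamma(\theta_i,\xi_i)u_i$ is bounded by $C\eta$. It is a martingale difference because $u_i$ depends only on $\xi_0,\dots,\xi_{i-1}$. Multiplying by $\Phi_{t_{i+1}}$ and summing gives $\|u_q-D_\alpha Z\|_p\le C_p\rho$.

Applying $D_{\alpha'}$ to (12) gives

$$
|D_{\alpha'}u_{i+1}|\le(1+C\eta)|D_{\alpha'}u_i|+Cq^{-1}(\rho+q^{-1/2}).
$$

Hence $|D^2Y|\le C$.

For the diffusion, $u_t=D_\alpha\Theta_t/\rho$ starts at zero and solves

$$
du=\nabla b(\Theta)u\,dt+\sqrt{\eta(t)}\,\nabla G(\Theta)[u]\,dW+\frac{\eta(t)}{\rho^2}G(\Theta)\bar G_t^*\mathbf e_\alpha\,dt. \tag{13}
$$

By (7), BDG and Gronwall's lemma, $\|\sup_t|u_t|\|_p\le C_p$. Moreover,

$$
\begin{aligned}
u_\Delta={}&\int_0^\Delta\Phi_t[\nabla b(\Theta_t)-\nabla b(\varphi_t)]u_t\,dt+\int_0^\Delta\sqrt{\eta(t)}\,\Phi_t\nabla G(\Theta_t)[u_t]\,dW_t\\
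&+\int_0^\Delta\frac{\eta(t)}{\rho^2}\Phi_tG(\Theta_t)\bar G_t^*\mathbf e_\alpha\,dt .
\end{aligned}
$$

The first two integrals are $O(\rho)$ in $L^p$. Replacing $\Phi_tG(\Theta_t)$ by $\bar G_t$ in the third costs $O(\rho)$ and leaves $\Gamma\mathbf e_\alpha$.

Finally, put $u'=D_{\alpha'}\Theta/\rho$. The process $D_{\alpha'}u$ solves an equation with the same linear part as (13) and with forcing

$$
\rho\nabla^2b[u,u']\,dt+\rho\sqrt{\eta(t)}\,\nabla^2G[u,u']\,dW+\frac{\eta(t)}\rho\big(\nabla G[u]\bar G_t^*\mathbf e_{\alpha'}+\nabla G[u']\bar G_t^*\mathbf e_\alpha\big)dt .
$$

Each term has an integral of size $O(\rho)$ in $L^p$. BDG and Gronwall's lemma bound $D^2Y'$. ∎

### A.3 Removing the nonlinear remainder

**Lemma 3.** *We have $H(\operatorname{Law}Y,\operatorname{Law}Z)+H(\operatorname{Law}Y',\operatorname{Law}Z')\le Cq^{-1/2}$.*

*Proof.* We treat $(Y,Z)$. The proof for $(Y',Z')$ is identical with $\Gamma$ in place of $\mathsf B$.

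Put $Y_r=Z+r(Y-Z)$ for $r\in[0,1]$. Let

$$
\chi=\chi_0\big(|DY-\mathsf B|^2+|DZ-\mathsf B|^2\big),
$$

with Frobenius norms, where $\chi_0$ is smooth, takes values in $[0,1]$, and equals one near zero. Choose its support so small that $DY_r$ has a uniformly bounded inverse on the support of $\chi$. By (7), (11) and Lemma 2, $\mathbb E(1-\chi)\le C/q$.

Set $w=\chi(DY_r)^{-1}(Y-Z)$. For $h\in C_c^\infty$, the chain rule and (9) give

$$
\frac d{dr}\mathbb E[\chi h(Y_r)]=\sum_\alpha\mathbb E\big[w_\alpha D_\alpha(h(Y_r))\big]=\mathbb E\Big[h(Y_r)\sum_\alpha(w_\alpha S_\alpha-D_\alpha w_\alpha)\Big].
$$

Every term of the last sum contains a factor $Y-Z$ or $D(Y-Z)$. Its other factors are bounded in every $L^p$. The sum therefore has $L^2$ norm at most $Cq^{-1/2}$.

Suppose $|h|\le1$, and let $m=\sup_r\mathbb Eh(Y_r)^2$. Integration in $r$ yields

$$
|\mathbb Eh(Y_r)-\mathbb Eh(Z)|\le C\sqrt{m/q}+C/q. \tag{14}
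$$

Apply this estimate to $h^2$ and use $h^4\le h^2$. We get $m\le\mathbb Eh(Z)^2+C\sqrt{m/q}+C/q$, and hence $m\le2\mathbb Eh(Z)^2+C/q$. Writing $\mu,\nu$ for the laws of $Y,Z$, (14) becomes

$$
|\mu h-\nu h|\le C\sqrt{\nu h^2/q}+C/q .
$$

By approximation in $L^1(\mu+\nu)$, this holds for every Borel $h$ with $|h|\le1$.

Take $h=d(\mu-\nu)/d(\mu+\nu)$ and put $\mathcal D=(\mu+\nu)h^2=\mu h-\nu h$. Then $\mathcal D\le C\sqrt{\mathcal D/q}+C/q$, so $\mathcal D\le C/q$. Since $2H(\mu,\nu)^2\le\mathcal D$, the lemma follows. ∎

### A.4 The independent sum

**Lemma 4.** *We have $H(\operatorname{Law}Z,N(0,\Gamma))^2\le C/q$.*

*Proof.* We may assume $q$ is large. Let $\chi=\chi_0(|DZ-\mathsf B|^2)$ and $\psi(u)=\mathbb E[\chi e^{\mathrm iu\cdot Z}]$. By (11), $\mathbb P(\chi\ne1)\le C_Nq^{-N}$ for every $N$. Below, $\mathbf m$ is a multi-index with $|\mathbf m|\le M+1$.

*High frequencies.* If $F$ vanishes outside the support of $\chi$, then (9) gives

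$$
\mathbb E[F\,\partial_jh(Z)]=\mathbb E\Big[h(Z)\sum_\alpha(w_\alpha S_\alpha-D_\alpha w_\alpha)\Big],\qquad w=F(DZ)^{-1}\mathbf e_j .
$$

The new weight also vanishes outside that support. Start with $F=\chi Z^{\mathbf m}$ and iterate $N$ times, with $h(z)=e^{\mathrm iu\cdot z}$ and $j$ maximizing $|u_j|$. The variables $Z$ and $S$ and all their derivatives have bounded moments. Hence

$$
|\partial_u^{\mathbf m}\psi(u)|\le C_N|u|^{-N}. \tag{15}
$$

*Low frequencies.* For $|u|\le q^{1/8}$, each factor $\mathbb Ee^{\mathrm iu\cdot\zeta_i/\sqrt q}$ is within $1/2$ of one. Taylor expansion of its logarithm gives

$$
\mathbb Ee^{\mathrm iu\cdot Z}=\exp\Big(-\tfrac12u^\top\Gamma u-\frac{\mathrm i\kappa(u)}{6\sqrt q}+R(u)\Big),
$$

where

$$
\kappa(u)=\frac1q\sum_i\mathbb E(u\cdot\zeta_i)^3,\qquad|\partial_u^{\mathbf m}R(u)|\le\frac Cq(1+|u|)^4 .
$$

On this range, $\kappa(u)/\sqrt q$ and $R(u)$ are bounded. Put

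$$
\psi_0(u)=e^{-u^\top\Gamma u/2}\Big(1-\frac{\mathrm i\kappa(u)}{6\sqrt q}\Big).
$$

Since $\Gamma\ge cI$,

$$
|\partial_u^{\mathbf m}(\psi-\psi_0)(u)|\le Cq^{-1}e^{-c|u|^2}+C_Nq^{-N}\qquad(|u|\le q^{1/8}). \tag{16}
$$

*Inversion.* With $N$ large, (15) and (16) give $\int|\partial_u^{\mathbf m}(\psi-\psi_0)|\,du\le C/q$. The measure $A\mapsto\mathbb E[\chi1_A(Z)]$ therefore has a density $p$ satisfying

$$
|p(z)-\phi(z)(1+q^{-1/2}\Pi(z))|\le Cq^{-1}(1+|z|)^{-M-1}.
$$

Here $\phi$ is the $N(0,\Gamma)$ density, and $\Pi$ is a polynomial of degree at most three with bounded coefficients. Using $(\sqrt a-\sqrt{a'})^2\le|a-a'|$ and $|\sqrt{(1+x)_+}-1|\le|x|$, we find

$$
\int(\sqrt p-\sqrt\phi)^2\le2\int|p-\phi(1+q^{-1/2}\Pi)_+|+\frac2q\int\Pi^2\phi\le\frac Cq .
$$

The omitted part of the law of $Z$ has mass $\mathbb E(1-\chi)\le C/q$. ∎

### A.5 Completion of the proof

**Part (i).** Since $Z'\sim N(0,\Gamma)$, Lemmas 3 and 4 give the bound for the modified coefficients. By Lemma 1, each modified process leaves the unit tube around $\varphi$ with probability at most $C_p\rho^p$. Until then it agrees with the original process. Taking $p=2$ and using $H^2\le d_{\rm TV}$ and (7) proves (i).

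**Part (ii).** Use the constants above with $\tau=1$. By compactness, there is a measurable choice of unit vectors $v=v(y)$ with $\mathbb E(v\cdot\gamma(y,\xi))^3\ge c$ on $K$. Define

$$
F_y(z)=\rho^{-3}\big(v\cdot(z-\varphi_\Delta)\big)^3\,1_{\{|z-\varphi_\Delta|\le1\}} .
$$

We have $|F_y|\le\rho^{-3}$. Lemma 1 and the tube estimate with large $p$ give $\mu_yF_y^4+\nu_yF_y^4\le C$, together with

$$
\mu_yF_y=\mathbb E(v\cdot Z)^3+O(\rho),\qquad\nu_yF_y=\mathbb E(v\cdot Z')^3+O(\rho)=O(\rho).
$$

Since $\Phi_t=I+O(\Delta)$ and $\varphi_t=y+O(\Delta)$,

$$
(c\Lambda^{-3}-C\Delta)q^{-1/2}\le\mathbb E(v\cdot Z)^3=q^{-3/2}\sum_i\mathbb E(v\cdot\zeta_i)^3\le Cq^{-1/2}.
$$

By (7), $\rho\le\Lambda\Delta q^{-1/2}$. A sufficiently small $\tau_0\le1$ therefore gives the stated bounds. The Hellinger lower bound follows from (4). ∎

## B Proofs of the remaining results in Section 3

Consider two Markov chains with the same initial point. Let $P_j,Q_j$ be the laws of their histories $(y_0,\dots,y_j)$, and let $\pi_j=\sqrt{dP_j\,dQ_j}$. This measure has mass $1-H(P_j,Q_j)^2$. Let $H_j(y)$ be the Hellinger distance between the next transitions from $y$. Factoring the densities gives, for every set $A$ of histories,

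$$
\pi_{j+1}\{(y_0,\dots,y_j)\in A\}=\int_A\big(1-H_j(y_j)^2\big)\,d\pi_j. \tag{17}
$$

For infinite sequences, $H(P_j,Q_j)$ increases to the Hellinger distance between the full laws, by martingale convergence.

### B.1 Proof of Proposition 2

For the stopped chains, $H_j(y)^2\le C/q_j$ on $K$ by Proposition 1, and $H_j(y)=0$ outside $K$. Summing (17) gives $H(P^K,Q^K)^2\le C\Xi$.

For the lower bound, let $F_{j,y}$ and $\nu_{j,y}$ be the function and the SDE kernel of Proposition 1 for block $j$. Define

$$
\mathcal T=\Xi^{-1/2}\sum_{j<J}q_j^{-1/2}\,1_{\{y_j\in K\}}\big(F_{j,y_j}(y_{j+1})-\nu_{j,y_j}F_{j,y_j}\big).
$$

Under $Q^K$ this is a sum of martingale differences. It has mean zero, and Burkholder's inequality gives $\|\mathcal T\|_4\le C$.

Under $P^K$ its martingale part satisfies the same bound, and its predictable part is at most $C\sqrt\Xi\le C$. Its mean is at least

$$
c\,\Xi^{-1/2}\sum_{j<J}q_j^{-1}P^K(y_j\in K)\ge c\sqrt\Xi/2 .
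$$

Split $\mathcal T$ according to whether $|\mathcal T|\le R$. Bound the first part by total variation. Bound the second by (4), the fourth moments, and the upper bound just proved. This gives

$$
c\sqrt\Xi/2\le2R\,d_{\rm TV}(P^K,Q^K)+C\sqrt\Xi/R .
$$

A large fixed $R$ proves the claim. ∎

### B.2 Proof of Proposition 3

Let $r>0$ be a lower bound for the trapping gap. Put $v=\sum_{k<N}\eta_k^2$, which we may assume finite. Let $\mathsf n$ be the first index with $\theta_{\mathsf n}\notin K$, and define

$$
R=\sum_{k<N}\eta_k^2(1+|g_k|^2),\qquad\mathcal M_k=\sum_{i<k\wedge\mathsf n}\eta_i\nabla L_\delta(\theta_i)\cdot\gamma(\theta_i,\xi_i).
$$

Then $\mathbb ER\le Cv$, and $\mathcal M$ is a martingale with $\sup_{k\le N}\mathbb E\mathcal M_k^2\le Cv$.

Suppose an exit occurs within $N$ steps and $R\le1$. Every step up to the exit has length at most $C\sqrt R$. Taylor's formula and $\nabla L_\delta\cdot b\le0$ give

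$$
L_\delta(\theta_0)+r-C\sqrt R\le L_\delta(\theta_{\mathsf n})\le L_\delta(\theta_0)+\mathcal M_{\mathsf n}+CR .
$$

Thus an exit forces either $R\ge r_0$, for a fixed $r_0>0$, or $\sup_{k\le N}\mathcal M_k\ge r/2$. By the inequalities of Markov and Doob, these events have probability at most $Cv$.

For the SDE stopped on $\partial K$, Itô's formula gives $L_\delta(\Theta_t)\le L_\delta(\theta_0)+\mathcal M'_t+Cv$. The martingale $\mathcal M'$ has quadratic variation at most $C\int\eta(t)\,dt=Cv$. Doob's inequality proves the claim for small $v$. For other $v$ it follows by enlarging $C$. ∎

### B.3 Proof of Theorem 1 and its corollaries

By Proposition 3 and (5), both $H(P,P^K)^2$ and $H(Q,Q^K)^2$ are at most $C\Xi$. The upper bound follows from Proposition 2 and the triangle inequality.

For the lower bound, fix a small $c_1\le1$. Keep only the first $J$ blocks, where $J$ is the least integer such that

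$$
\sum_{j<J}q_j^{-1}\ge\min\{\Xi/2,c_1\}.
$$

This sum is at most 2, and the sum without its last term is below $c_1$. By Proposition 3 and (5), the points $\theta_{k_0},\dots,\theta_{k_{J-1}}$ all lie in $K$ with probability at least $1/2$. Proposition 2 now applies. Discarding checkpoints and stopping can only decrease total variation, so the lower bound holds for $P,Q$. The last assertion of the theorem follows from (5). ∎

*Proof of Corollary 1.* Treat the $k$ steps as one block, with $K=\{\theta_0\}$, $\tau=T$ and $\Lambda=1$. Let $B$ be the ball of Section A.1, and put $F=h-h(\varphi_{k\eta})$. By Lemma 1, the second moment of $F$ under either law is at most

$$
C[h]_{\alpha,B}^2\,\rho^{2\alpha}+C\|h\|_\infty^2\rho^2,\qquad\rho=\eta\sqrt k\le T .
$$

Apply (4) and Proposition 1(i). ∎

*Proof of Corollary 2.* Cut the first $k$ steps greedily into blocks of duration in $[1,2)$. Merge any remainder of duration below one into the last block. Apply Theorem 1 with $\tau=3$ and keep only the final checkpoint. ∎

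### B.4 Proof of Theorem 2

**Part (i).** Each SGD transition has a strictly positive density because $\varepsilon>0$. By (F3), so does each SDE transition on $\mathbb R^M$. The laws of any finite number of checkpoints are therefore equivalent on histories that avoid $\infty$.

Let $K$ be a closed ball, and let $A\subset K^{\mathbb N}$ be measurable with $Q(A)=0$. Then $Q(A\mid y_0,\dots,y_j)=0$ for $Q$-almost every history, and hence for $P$-almost every history in $K$. Stopping outside $K$ does not change the probability of $A$. Proposition 2, started at checkpoint $j$, gives

$$
P(A\mid y_0,\dots,y_j)\le C\Big(\sum_{i\ge j}q_i^{-1}\Big)^{1/2}\qquad P\text{-almost surely}.
$$

The right side tends to zero by (5). Hence $P(A)=0$. The same argument applies with $P$ and $Q$ exchanged. A countable union over balls proves equivalence on bounded sequences.

If $\delta>0$, one large ball traps every point of the unit ball, with a common gap. Every checkpoint after the initial one lies in the unit ball with positive probability. From a sufficiently late checkpoint, Proposition 3 bounds the probability of ever leaving the large ball by $1/2$. Bounded sequences therefore have positive probability.

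**Part (ii).** Let $A_m$ be the set of sequences with $y_j\in K$ for all $j\ge m$. Conditional Cauchy–Schwarz, (17) and Proposition 1(ii) give, for every $J>m$,

$$
\int_{A_m}\sqrt{dP\,dQ}\le\pi_J\{y_m,\dots,y_{J-1}\in K\}\le\prod_{j=m}^{J-1}\Big(1-\frac c{q_j}\Big).
$$

By (5), the product tends to zero. Thus $P$ and $Q$ are mutually singular on each $A_m$, and hence on their union. ∎

## C Proof of Proposition 4

Since $U$ and $f$ are bounded, the moments of $\gamma$ are real-analytic in $\theta$. It suffices to find one point where $\det\Sigma\ne0$ and one where the noise is skewed. In this appendix, $x_1,\dots,x_d$ are the coordinates of $x$.

**Nondegeneracy.** Take $a_0=0$, $a_k=A$, $w_k=\mathbf e_1$ and distinct real $\beta_k$. Let $u$ be this network with $A=1$. Divide the $a$-coordinates of $\nabla_\theta\ell$ by $2A$ and the other coordinates by $2A^2$. As $A\to\infty$, they converge uniformly to the functions $\mathcal Lu\cdot\mathcal L\phi$, where $\phi$ ranges over

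$$
1,\qquad\tanh(x_1+\beta_k),\qquad\tanh'(x_1+\beta_k),\qquad x_i\tanh'(x_1+\beta_k).
$$

The limiting covariance is positive definite unless $\mathcal Lu\cdot\mathcal L\phi$ is constant for a nontrivial combination

$$
\phi=\alpha_0+\sum_k\big[\alpha_k\tanh(x_1+\beta_k)+p_k(x)\tanh'(x_1+\beta_k)\big],
$$

with each $p_k$ affine.

Such an identity extends meromorphically to $\mathbb C^d$. Consider the hyperplanes $x_1=-\beta_k+\mathrm i\pi(l+\frac12)$, $l\in\mathbb Z$, which are all distinct. By ellipticity, $\mathcal L$ raises the order of a pole along any of them by exactly two. The function $\mathcal Lu$ has a pole on each, so $\mathcal L\phi$ has none. Hence $\phi$ has none.

The absence of double poles makes $p_k$ vanish on infinitely many parallel hyperplanes, so $p_k=0$. The absence of simple poles then gives $\alpha_k=0$. Finally, $c_0\alpha_0\mathcal Lu$ is constant only if $\alpha_0=0$. Thus $\Sigma$ is positive definite for large $A$. When $c_0=0$ and $a_0$ is deleted, the term $\alpha_0$ is absent.

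**Skewness.** Fix $x^*\in U$. Give the first neuron the form $\phi(x)=\tanh(R(x_1-x_1^*))$ and output weight $A$, and set $a_0$ and the other output weights to zero. Then $\partial_{a_1}\ell/(2A)\to(\mathcal L\phi)^2$ uniformly as $A\to\infty$.

For large $R$, the function $R^{-2}\mathcal L\phi$ is a nonzero constant multiple of $\tanh''(R(x_1-x_1^*))$, up to a uniform error $O(R^{-1})$. The first three moments $m_1,m_2,m_3$ of $(R^{-2}\mathcal L\phi)^2$ therefore lie between $c/R$ and $C/R$. Its third central moment $m_3-3m_1m_2+2m_1^3$ is positive for large $R$. Fix such an $R$ and then take $A$ large. Averaging over the batch and adding independent Gaussian noise leave the third central moment nonzero, so the noise is skewed. ∎
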